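# AVERAGE REWARD MARKOVIAN DECISION PROCESSES WITHOUT COMPACTNESS OR CONTINUITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A Markovian decision process consists of a set $S$ of states, a set $A$ of actions, a law of motion $q$ and a reward $r$. In this paper $S$ and $A$ are arbitrary Borel sets, $q$ is Borel, and $r$ is bounded and Borel. Let $R_n$ be the average reward of the first $n$ stages. A controller who knows the horizon can obtain $v_n(s)=\sup_\pi E_s^\pi R_n$. One who must use a single policy for ever, and is judged along each path, can obtain $V(s)=\sup_\pi E_s^\pi\liminf R_n$. A basic question of the average reward theory is when $v_n\to V$. In that case one policy is nearly optimal for all long horizons at once.

Iwamoto [9] studied the completely ergodic case, in which each stationary policy satisfies a Doeblin condition with its own measure and its own constants. He took $A$ compact and $q$ weakly continuous. To obtain an optimal policy he assumed either a solution of the optimality equation or an atom common to all transitions. The later works of Hordijk [8], Federgruen, Hordijk and Tijms [6] and Kurano [10] impose Doeblin's condition on all stationary policies simultaneously, again with compactness and continuity.

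For arbitrary action sets, the results known to us need some other structure:

- a finite state space (Feinberg [7], Bierth [2]);
- a common minorant of the transitions (Dynkin and Yushkevich [5]);
- majorized transitions with bounds on the relative discounted values (Yu [18]);
- a precompact state space with nonexpansive transitions (Renault [15], Venel and Ziliotto [17]).

In general, even uniform convergence of $v_n$ does not force the limit to be $V$ (Monderer and Sorin [13]). Our purpose is to show that conditions on the stationary policies, taken one at a time, are sufficient by themselves.

Section 2 contains the definitions. In Section 3 we prove that, in every process of the above kind, the gap $\limsup_n\sup_s(v_n(s)-V(s))$ is either zero or attained by a single Borel stationary policy. Consequently, if the expected average reward of each stationary policy converges uniformly in the initial state, at a rate which may depend on the policy, then $v_n\to V$ pointwise.

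In Section 4 we assume only that each stationary policy satisfies Doeblin's condition. Several ergodic classes are allowed. We prove that $v_n\to V$ uniformly, and that one non-randomized, universally measurable Markov policy is nearly optimal for all initial states and all long horizons. We also show that $V$ is determined by finitely many numbers. This extends the finite state theorem of [7] and [2] to Borel state spaces. In the completely ergodic case, the supremum of the stationary gains is exactly $\inf_s V(s)$.

Several devices in the proofs have predecessors. Patching countably many stationary policies is in the spirit of Ornstein [14], and a running surplus serves as an auxiliary state in Mertens and Neyman [12]. The counting step in Lemma 3 is Riesz's rising sun argument; compare Lehrer and Sorin [11]. The functions $W_k$ in Lemma 5 are related to the auxiliary values of [15].

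## 2. Definitions and the optimization problem.

The sets $S$ and $A$ are non-empty Borel subsets of Polish spaces, and $q(\cdot|s,a)$ is a Borel stochastic kernel on $S$. The reward $r(s,a)$ is Borel, and we normalize it so that $0\le r\le1$.

A *policy* $\pi$ chooses the action $a_t$ by a universally measurable stochastic kernel, given the history $s_0,a_0,\dots,s_t$. A *Markov policy* is a sequence of universally measurable maps from $S$ to $A$. A *stationary policy* is a single Borel map $f:S\to A$, used at every stage. Thus Markov and stationary policies are non-randomized.

We write $P_s^\pi$ and $E_s^\pi$ for the law and the expectation when $s_0=s$, and $\mathcal F_t$ for the completed $\sigma$-field of the history up to $s_t$. Put

$$r_t=r(s_t,a_t),\qquad R_n=\frac1n\sum_{t<n}r_t,\qquad \tau_D=\inf\{t\ge0:s_t\notin D\},$$

$$v_n^\pi(s)=E_s^\pi R_n,\qquad v_n=\sup_\pi v_n^\pi,\qquad V(s)=\sup_\pi E_s^\pi\liminf_n R_n .$$

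By Fatou's lemma, $V\le\liminf v_n$. For $0<\lambda<1$, the normalized discounted reward of $\pi$ is

$$E_s^\pi\sum_{t\ge0}\lambda(1-\lambda)^tr_t=\sum_{n\ge1}n\lambda^2(1-\lambda)^{n-1}v_n^\pi(s).\tag{1}$$

Its supremum over $\pi$ is denoted by $w_\lambda(s)$. The weights on the right of (1) have sum 1, and each tends to 0 with $\lambda$.

Let $\mathcal U$ be the class of bounded upper semianalytic functions, that is, bounded $w$ for which all sets $\{w>c\}$ are analytic. For such $w$ on $S$ put

$$qw(s,a)=\int w(s')\,q(ds'|s,a),\qquad Tw=\sup_a(r+qw),\qquad T_0w=\sup_a qw .$$

We use the following standard facts from [1, Chapters 7–9].

**(P1)** Functions in $\mathcal U$ are universally measurable. The class is closed under sums, maxima, minima, bounded pointwise limits and multiplication by bounded non-negative Borel functions. It is preserved by $w\mapsto qw$ and by suprema over $a$. For each $\delta>0$, such a supremum is attained within $\delta$ by a universally measurable choice of $a$.

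**(P2)** For $w\in\mathcal U$, the sequence $\sum_{i<t}r_i+T^{k-t}w(s_t)$, $0\le t\le k$, is a supermartingale under every policy. For each $\delta>0$, some Markov policy satisfies $E_s[\sum_{t<k}r_t+w(s_k)]\ge T^kw(s)-\delta$ for all $s$. The same holds for $T_0$ with zero rewards. Discounted values belong to $\mathcal U$ and satisfy their optimality equations.

**(P3)** For a given initial state, a policy can be made Borel without changing its law. If it uses one map at every stage, it can be made stationary. The conditional law of the future given $\mathcal F_t$ is almost surely the law of some policy from $s_t$. Hence a bound valid for all states and policies also holds conditionally.

**LEMMA 1.** *(a) If $Y$ is a bounded Borel function of the path, then $s\mapsto\sup_\pi E_s^\pi Y$ belongs to $\mathcal U$.*

*(b) $qV\le V$. Hence $V_\infty=\lim_tV(s_t)$ exists almost surely under every policy.*

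*(c) $\liminf R_n\le V_\infty$ almost surely under every policy.*

PROOF. A law on the paths comes from a policy exactly when each $s_{t+1}$ has conditional distribution $q(\cdot|s_t,a_t)$. The pairs $(s,P_s^\pi)$ form a Borel set (Strauch [16]; see also [19]). This gives (a).

By [1, Proposition 7.50] we may select, universally measurably in $s'$, a law which attains $V(s')$ within $\delta$. Take action $a$ at $s$ and continue with the selected law. Since $\liminf R_n$ does not depend on the first stage, $V(s)\ge qV(s,a)-\delta$. So $V(s_t)$ is a bounded supermartingale, which proves (b).

By (P3), $E[\liminf R_n\mid\mathcal F_t]\le V(s_t)$. Letting $t\to\infty$ gives (c). ∎

## 3. The gap between the finite and the infinite horizon.

For the process, and for a stationary policy $f$, define

$$\Delta=\limsup_n\,\sup_s\,(v_n(s)-V(s)),\qquad \Delta(f)=\limsup_n\,\sup_s\,(v_n^f(s)-V(s)).$$

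Clearly $\Delta\ge0$ and $\Delta(f)\le\Delta$.

Let $D\subset S$ be Borel and $c>0$. We call the pair $(D,c)$ *tame* if there are a finite measure $\varphi$ on $S$ and constants $\varepsilon>0$, $K<\infty$ with the following property. For every Borel $E\subset D$ with $\varphi(E)\le\varepsilon$, there is $h\in\mathcal U$ such that

$$0\le h\le K,\qquad r(s,a)+qh(s,a)\le h(s)+c\quad(s\in E,\ a\in A).\tag{2}$$

Thus, while the process stays in a $\varphi$-small part of $D$, no policy earns more than $c$ per stage, apart from a bounded error in expectation.

**LEMMA 2.** *Suppose that none of the pairs $(D_n,c_n)$, $n\ge1$, is tame, and let $\lambda_n=1/(n+1)$. Then there are a stationary policy $f$, disjoint Borel sets $F_n$ and states $x_n\in D_n$ such that*

$$E_{x_n}^f\sum_{t<\tau_{F_n}}\lambda_n(1-\lambda_n)^tr_t>c_n-2^{-n}\qquad(n\ge1).\tag{3}$$

PROOF. For a Borel set $E$ and $0<\lambda<1$, let

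$$w(s)=\sup_\pi E_s^\pi\sum_{t<\tau_E}\lambda(1-\lambda)^tr_t .$$

Then $w\in\mathcal U$ and $w=1_E\sup_a(\lambda r+(1-\lambda)qw)$. If $w\le c$ everywhere, the function $h=(1-\lambda)w/\lambda$ satisfies $r+qh\le h+w\le h+c$ on $E$. This is (2) with $K=1/\lambda$.

So if $(D,c)$ is not tame, then for every $\varphi$, $\varepsilon$ and $\lambda$ there are a Borel $E\subset D$ with $\varphi(E)\le\varepsilon$ and a state $x\in E$ with $w(x)>c$. A sufficiently accurate maximizer in the equation for $w$, used at every stage, also earns more than $c$ from $x$ in this problem. By (P3) it may be taken Borel.

We can therefore choose, by induction, Borel sets $E_n\subset D_n$, states $x_n\in E_n$ and stationary policies $f_n$ such that

$$E_{x_n}^{f_n}\sum_{t<\tau_{E_n}}\lambda_n(1-\lambda_n)^tr_t>c_n,\qquad \sum_{k<n}\mu_k(E_n)\le2^{-n}.$$

Here $\mu_k$ is the finite measure $\sum_t(1-\lambda_k)^tP_{x_k}^{f_k}(s_t\in\cdot)$.

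The sets $F_n=E_n\setminus\bigcup_{l>n}E_l$ are disjoint. Put $f=f_n$ on $F_n$, and $f=f_1$ outside their union. From $x_n$, the policies $f$ and $f_n$ agree until $F_n$ is left. Let $\zeta$ be the first entrance time into $\bigcup_{l>n}E_l$. Under $f_n$, replacing $\tau_{E_n}$ by $\tau_{F_n}=\tau_{E_n}\wedge\zeta$ reduces the expected discounted sum by at most

$$E_{x_n}^{f_n}(1-\lambda_n)^\zeta\le\sum_{l>n}\mu_n(E_l)\le2^{-n}.$$

This proves (3). ∎

In the next lemma, Egorov's theorem does the work usually done by compactness of $A$.

**LEMMA 3.** *Let $(D,c)$ be tame and $V\le c$ on $D$. Then for every $\gamma>c$,*

$$\lim_{n\to\infty}\ \sup_{s,\pi}P_s^\pi(\tau_D>n,\ R_n\ge\gamma)=0 .$$

PROOF. We may assume $\gamma\le1$. Put $\gamma'=(c+\gamma)/2$ and take an integer $m$ with $m(\gamma-\gamma')=m(\gamma'-c)\ge2$. Let

$$z(s,a)=\lfloor m(r(s,a)-\gamma')\rfloor,\qquad y_t=y+\sum_{i<t}z(s_i,a_i),$$

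where $y$ is an integer, the initial surplus. Note that $|z|\le m$. We say that the process *survives* to time $k$ if $s_t\in D$ and $y_t\ge0$ for all $t\le k$.

On $S\times\mathbb Z$ let $p_0$ be the indicator of $\{s\in D,\ y\ge0\}$, and put

$$p_{k+1}(s,y)=p_0(s,y)\,\sup_a\int p_k(s',y+z(s,a))\,q(ds'|s,a).\tag{4}$$

By (P1) and (P2) for the state space $S\times\mathbb Z$, the function $p_k$ belongs to $\mathcal U$ and is the supremum of the probability of survival to time $k$. The sequence decreases to a limit $p\in\mathcal U$.

*Step 1. For each $y$, the convergence $p_k(\cdot,y)\to p(\cdot,y)$ is uniform on $S$.*

Let $\varphi,\varepsilon,K$ come from tameness. Applying Egorov's theorem for each integer $y$, we find one Borel set $B$ with $\varphi(S\setminus B)\le\varepsilon$ on which the convergence is uniform for each $y$. Let $h$ satisfy (2) for $E=D\setminus B$.

Fix $y\ge0$, the case $y<0$ being trivial. Let $\sigma$ be the first time at which $s_t\in B$, or $s_t\notin D$, or $y_t<0$. Before $\sigma$, the conditional mean increment of $y_t+mh(s_t)$ is at most

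$$m(r-\gamma')+m(c-r)\le-1 .$$

Up to and including time $\sigma$, this process is at least $-m$. Hence, under every policy,

$$P(\sigma>j)\le\frac{E(\sigma\wedge j)}{j}\le\frac{y+mK+m}{j}.$$

Let $l\ge k\ge j$ and $\zeta=\sigma\wedge j$. Near-maximizers in (4) give a policy for which

$$p_k(s,y)\le E\,p_{k-\zeta}(s_\zeta,y_\zeta)+1/j .$$

Under the same policy, (4) gives $p_l(s,y)\ge E\,p_{l-\zeta}(s_\zeta,y_\zeta)\ge E\,p(s_\zeta,y_\zeta)$. If $\sigma\le j$, then either $s_\zeta\in B$ or all the $p_i$ vanish at $(s_\zeta,y_\zeta)$. Subtracting and letting $l\to\infty$, we obtain

$$p_k(s,y)-p(s,y)\le\frac{y+mK+m+1}{j}+\sup_{s'\in B,\ |y'-y|\le mj}(p_{k-j}-p)(s',y').$$

The right side does not depend on $s$. Let $k\to\infty$ and then $j\to\infty$.

*Step 2. $p(s,0)=0$ for all $s$.*

Since $z$ takes finitely many values, Step 1 allows us to pass to the limit in (4). So (4) holds with $p$ on both sides. At stage $t$, use a maximizer of this equation with error at most $\delta2^{-t-1}$. From $(s,0)$, the process then survives for ever with probability at least $p(s,0)-\delta$.

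On that event $R_n\ge\gamma'>c$ for all $n$. Also $V_\infty\le c$, because the process stays in $D$. By Lemma 1(c) the event is null. Thus $p(s,0)\le\delta$ for every $\delta>0$.

*Step 3.* Take any state and policy, with $y=0$. On the event $\{\tau_D>n,\ R_n\ge\gamma\}$ we have $y_n\ge n(m(\gamma-\gamma')-1)\ge n$. The numbers $b_t=\min_{t\le i\le n}y_i$ are nondecreasing, with $b_0\le0$ and $b_n\ge n$. If $b_{t+1}>b_t$, then $b_t=y_t$ and $b_{t+1}-b_t\le m$. So $b_t=y_t$ for at least $n/m$ times $t<n$.

Fix $k\ge1$. At each such time $t\le n-k$, the process restarted from $(s_t,0)$ survives for $k$ stages. Taking expectations,

$$\Big(\frac nm-k\Big)P_s^\pi(\tau_D>n,\ R_n\ge\gamma)\le n\sup_{s'}p_k(s',0).$$

The upper limit of the supremum in the lemma is therefore at most $m\sup_{s'}p_k(s',0)$. By Steps 1 and 2, this tends to 0 as $k\to\infty$. ∎

**THEOREM 1.** *In every Borel decision process with bounded reward, the following hold.*

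*(a) Either $\Delta=0$, or there is a stationary policy $f$ with $\Delta(f)=\Delta$.*

*(b) $\limsup R_n\le V_\infty+\Delta$ almost surely, for every initial state and policy.*

PROOF. Let $\theta$ be the supremum of 0 and the numbers $c-\sup_DV$, over all pairs $(D,c)$ which are not tame. Such pairs have $D\ne\emptyset$ and $c<1$, so $\theta\le1$.

Suppose that $\theta>0$. Apply Lemma 2 to pairs with $c_n-\sup_{D_n}V\to\theta$. By (3), the $\lambda_n$-discounted reward of $f$ from $x_n$ is at least $V(x_n)+\theta-o(1)$. Then (1) gives $\Delta(f)\ge\theta$. It remains to prove, whether or not $\theta>0$, that $\Delta\le\theta$ and that (b) holds with $\theta$ in place of $\Delta$.

Fix $\eta>0$. For $b\ge0$ and $D=\{V\le b\}$, we claim that

$$\sup_{s,\pi}P_s^\pi(\tau_D>n,\ R_n\ge b+\theta+2\eta)\to0.\tag{5}$$

If (5) failed, countably many laws $P_s^\pi$ would show this. Since $D$ is universally measurable, it contains a Borel set $D'$ such that $D\setminus D'$ is almost surely never visited under these laws. The pair $(D',b+\theta+\eta)$ is tame by the definition of $\theta$. This contradicts Lemma 3.

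Apply (5) to the finitely many multiples $b$ of $\eta$ in $[0,1]$. We obtain an integer $L$ such that, for all $s$ and $\pi$,

$$P_s^\pi\Big(R_L\ge\max_{t\le L}V(s_t)+\theta+3\eta\Big)\le\eta .$$

Let $Y_j$ be the average reward over the stages $jL\le t<(j+1)L$. Let $M_j$ be the maximum of $V(s_t)$ over $jL\le t\le(j+1)L$. By (P3),

$$E[Y_j-M_j\mid\mathcal F_{jL}]\le\theta+4\eta.\tag{6}$$

Since $M_j\to V_\infty$, the strong law for bounded martingale differences gives $\limsup R_n\le V_\infty+\theta+4\eta$ almost surely.

Next, $X_t=1-V(s_t)$ is a submartingale with values in $[0,1]$, so $E(X_{t+1}-X_t)^2\le EX_{t+1}^2-EX_t^2$. Summing and using Schwarz's inequality,

$$\sum_{t<n}E|V(s_{t+1})-V(s_t)|\le\sqrt n .$$

Now $M_j$ is at most $V(s_{jL})$ plus the sum of the absolute increments in its block, and $EV(s_{jL})\le V(s)$. If $L$ divides $n$, it follows from (6) that

$$v_n^\pi(s)\le V(s)+\theta+4\eta+L/\sqrt n .$$

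For other $n$ there is an additional error $O(L/n)$. These bounds do not depend on $s$ or $\pi$. Letting $n\to\infty$ and then $\eta\to0$ finishes the proof. ∎

We now introduce **Assumption (I):** *for each stationary policy $f$, the functions $v_n^f$ converge uniformly on $S$.* The rate may depend on $f$, and the limit need not be constant.

**COROLLARY 1.** *Under Assumption (I), $\Delta=0$, and for every $s$*

$$\lim_nv_n(s)=\lim_{\lambda\to0}w_\lambda(s)=V(s)=\sup_\pi E_s^\pi\limsup_n R_n .$$

*For every $s$ and $\eta>0$, some policy satisfies $v_n^\pi(s)\ge v_n(s)-\eta$ for all large $n$.*

PROOF. Let $g=\lim v_n^f$. Then $g(s)=qg(s,f(s))$, so $g(s_t)$ is a bounded martingale under $f$. Choose $L$ with $v_L^f\ge g-\eta$ on $S$. The strong law for blocks of length $L$ gives $\liminf R_n\ge\lim g(s_t)-\eta$ almost surely. Taking expectations and letting $\eta\to0$, we get $g\le V$.

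Thus $\Delta(f)\le0$ for every $f$, and $\Delta=0$ by Theorem 1(a). Since $V\le\liminf v_n$, we have $v_n\to V$. Theorem 1(b) gives $E_s^\pi\limsup R_n\le E_s^\pi V_\infty\le V(s)$. By Fatou's lemma, a policy which attains $V(s)$ within $\eta/2$ has the last stated property. The assertion on $w_\lambda$ then follows from (1). ∎

## 4. Markov policies and the finite decomposition under Doeblin condition.

In this section we use **Assumption (II):** *each stationary policy $f$ satisfies Doeblin's condition.* That is, there are a finite measure $\varphi_f$, an integer $\nu_f\ge1$ and $\varepsilon_f>0$ such that

$$P_s^f(s_{\nu_f}\in E)\le1-\varepsilon_f\quad\text{for all }s,\text{ whenever }\varphi_f(E)\le\varepsilon_f .$$

This always holds when $S$ is finite. Under Doeblin's condition, the Cesàro means of the transition probabilities converge uniformly in the state and the set [4, Chapter V, §5]. Hence (II) implies (I) for every bounded Borel reward.

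We first show that one measure serves all policies.

**LEMMA 4.** *Under Assumption (II), there are a finite measure $\varphi$, a number $\varepsilon>0$ and an integer $K\ge1$ such that*

$$E_s^\pi\tau_E\le K,\qquad P_s^\pi(\tau_E\ge2Kj)\le2^{-j}\quad(j\ge0)$$

*for every state, every policy and every universally measurable $E$ with $\varphi(E)\le\varepsilon$.*

PROOF. Consider the reward $r\equiv1$, and suppose that $(S,1/2)$ is not tame. Lemma 2 gives a stationary $f$ and disjoint sets $F_n$ with $\lambda_nE_{x_n}^f\tau_{F_n}>1/2-2^{-n}$. But $\varphi_f(F_n)\le\varepsilon_f$ for large $n$, and then $E_{x_n}^f\tau_{F_n}\le\nu_f/\varepsilon_f$. This is a contradiction.

So the pair is tame, and (2) reads $qh\le h-1/2$ on $E$. Optional stopping bounds $E_s^\pi\tau_E$ by twice the constant in (2). Call an integer above this bound $K$. The second inequality follows from Markov's inequality and (P3). Finally, a universally measurable set lies in a Borel set of the same measure. ∎

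We keep $\varphi,\varepsilon,K$ from Lemma 4.

**LEMMA 5.** *Assume (II) and let $0\le\gamma\le1$. There are a Borel set $G$, analytic sets $C(\delta)\supset G$ for $0<\delta\le1$, and a constant $\kappa$, with the following properties.*

*(a) From each state of $C(\delta)$, some policy reaches $G$ with probability greater than $1-\delta$.*

*(b) $T_0^j1_{C(\delta)}=1$ on $G$ for all $j\ge0$.*

*(c) Under every policy, $\limsup R_n\le\gamma$ almost surely on the event that $C(\delta)$ is visited only finitely often.*

*(d) For each $k\ge1$ there is a $k$-stage Markov policy such that, for all $s\in C(k^{-3})$,*

$$E_s\sum_{t<k}r_t\ge\gamma k-\kappa,\qquad P_s\big(s_k\notin C((k+1)^{-3})\big)\le\kappa/k^2 .$$

*The sets may be empty, but $C(\delta)=S$ when $\gamma=0$.*

PROOF. Define $W_0=0$ and $W_{k+1}=\min(0,\,TW_k-\gamma)$. These functions belong to $\mathcal U$ and decrease to a limit $W$ with values in $[-\infty,0]$. By Egorov's theorem there are disjoint Borel sets $G,H$ and a constant $J\ge0$ such that

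$$\varphi(S\setminus(G\cup H))\le\varepsilon,\qquad W\ge-J\ \text{ on }G,\qquad W_k\to-\infty\ \text{ uniformly on }H .$$

Let $\sigma\ge0$ be the first entrance time into $G\cup H$. Lemma 4 applies to $\sigma$. Put

$$C(\delta)=\Big\{s:\ \sup_\pi P_s^\pi(s_\sigma\in G)>1-\delta\Big\}.$$

This set is analytic by Lemma 1(a), contains $G$, and satisfies (a). If $\gamma=0$, then $W_k=0$, so $H$ is empty and $C(\delta)=S$.

We claim that

$$W_k\to-\infty\quad\text{uniformly on }S\setminus C(\delta).\tag{7}$$

Fix an integer $j\ge2K/\delta$, and let $k>j$. Near-maximizers in the definition of $W_{k-t}$ give a Markov policy under which

$$W_{k-t}(s_t)\le2+qW_{k-t-1}(s_t,a_t)\qquad(t<j).$$

From $s\notin C(\delta)$, the event $\{\sigma\le j,\ s_\sigma\in H\}$ has probability at least $\delta-K/j\ge\delta/2$. Stopping at $\sigma\wedge j$ and using $W_i\le0$, we get

$$W_k(s)\le2j+\frac\delta2\sup_HW_{k-j}.$$

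This proves (7).

For large $k$, (7) gives $W_{k+1}<0$ outside $C(\delta)$. Hence $r+qW_k\le W_{k+1}+\gamma\le W_k+\gamma$ there. By the martingale strong law, the averages of $qW_k(s_t,a_t)-W_k(s_t)$ tend to 0 almost surely. This proves (c).

Let $\chi_\delta=1-1_{C(\delta)}$ and $M>0$. By (7), $W_k\le-M\chi_\delta$ for large $k$. Also $T^jW_k\ge W_{k+j}+\gamma j$. Therefore

$$T^j(-M\chi_\delta)\ge\gamma j-J\quad\text{on }G,\ \text{ for all }j,\ M,\ \delta.\tag{8}$$

The left side is at most $j+MT_0^j(-\chi_\delta)$. Dividing by $M$ and letting $M\to\infty$ gives (b).

For (d), let $w=-k^3\chi_{(k+1)^{-3}}$ and $s\in C(k^{-3})$. Use a policy with $P(s_\sigma\in G)>1-k^{-3}$, and stop the supermartingale of (P2) at $\sigma\wedge k$. By (8), its stopped value is at least $\gamma k-\sigma-J$ on $\{\sigma\le k,\ s_\sigma\in G\}$. Elsewhere it is at least $-k^3$. Thus

$$T^kw(s)\ge\gamma k-K-J-(k^3+k)\big(k^{-3}+2^{-\lfloor k/(2K)\rfloor}\big)\ge\gamma k-J',$$

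where $J'\ge0$ depends on neither $k$ nor $s$. Take a Markov policy which attains $T^kw$ within 1 at every state. Since $w\le0$ and $\sum_{t<k}r_t\le k$, it satisfies (d) with $\kappa=J'+2$. ∎

**LEMMA 6.** *In the setting of Lemma 5, let $\delta>0$ and $\kappa\sum_{k\ge k_0}k^{-2}\le\delta$. Use the policies of (d) in consecutive blocks of lengths $k=k_0,k_0+1,\dots$. Let $F$ be the event that, for some $k$, the block of length $k$ starts outside $C(k^{-3})$. Then, from every $s\in C(k_0^{-3})$,*

$$P_s(F)\le\delta,\qquad \liminf R_n\ge\gamma\ \text{ almost surely outside }F,\qquad E_sR_n\ge\gamma-\delta-O(n^{-1/2}).$$

*The last bound is uniform in $s$.*

PROOF. The first bound follows by summing the probabilities in (d).

Let $Y_k$ be the total reward of block $k$, and $\bar Y_k$ its conditional expectation at the start of the block. Since $|Y_k-\bar Y_k|\le k$, the martingale series $\sum(Y_k-\bar Y_k)/k^2$ converges almost surely. By Kronecker's lemma, $\sum_{k\le l}(Y_k-\bar Y_k)=o(l^2)$. Outside $F$ we have $\bar Y_k\ge\gamma k-\kappa$ for all $k$. The blocks up to $l$ occupy about $l^2/2$ stages, so the second assertion follows.

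Finally, $E_sY_k\ge(\gamma-\delta)k-\kappa$. By time $n$ there are $O(\sqrt n)$ complete blocks, and the unfinished one has length $O(\sqrt n)$. This gives the last bound. ∎

**THEOREM 2.** *Under Assumption (II), $v_n$ and $w_\lambda$ converge to $V$ uniformly on $S$. For every $\eta>0$ there are a Markov policy $\pi^*$ and an integer $n_0$ such that, for all $s\in S$ and $n\ge n_0$,*

$$E_s^{\pi^*}\liminf_k R_k\ge V(s)-\eta,\qquad v_n^{\pi^*}(s)\ge v_n(s)-\eta .$$

PROOF. It suffices to prove the inequalities with a fixed multiple of $\eta$, for $\eta=1/m$. Apply Lemma 5 to each level $\gamma_i=i\eta$, $0\le i\le m$. Call the resulting sets $G_i$ and $C_i(\delta)$.

*Step 1. Comparison with a stopping problem.* Put

$$g=\max_i\gamma_i1_{G_i},\qquad u_0=g,\qquad u_{N+1}=\max(g,T_0u_N).$$

The $u_N$ increase to some $u\in\mathcal U$ with $0\le u\le1$. By monotone convergence, $u=\max(g,T_0u)$. So $u(s_t)$ is a supermartingale under every policy, with a limit $u_\infty$. Lemma 5(a) and optional stopping give

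$$u\ge\gamma_i-\delta\quad\text{on }C_i(\delta).\tag{9}$$

If $u_\infty<\gamma_i$, then by (9) some $C_i(\delta)$ with rational $\delta$ is visited only finitely often. By Lemma 5(c), $\limsup R_n\le\gamma_i$ almost surely on that event. Hence $\limsup R_n\le u_\infty+\eta$ almost surely, and

$$V\le u+\eta.\tag{10}$$

*Step 2. $u_N\to u$ uniformly.* Let $e_N=u-u_N$. By Egorov's theorem, $e_N\to0$ uniformly on a Borel set $B$ with $\varphi(S\setminus B)\le\varepsilon$. Given $j$, choose a universally measurable map $d$ with $qu(s,d(s))\ge T_0u(s)-j^{-2}$. Then

$$e_{N+1}(s)\le qe_N(s,d(s))+j^{-2}.$$

Indeed, the left side vanishes where $u=g$, and elsewhere $u=T_0u$. Iterate this inequality until the process enters $B$ or $j$ stages have passed. By Lemma 4,

$$e_N\le\frac{K+1}{j}+\sup_Be_{N-j}\qquad(N\ge j).$$

Let $N\to\infty$ and then $j\to\infty$.

*Step 3. A policy which remembers one number.* Put $\delta=\eta^2$. Choose $k_0$ so that Lemma 6 applies at every level, and let $\pi^i$ be its Markov policy for $\gamma_i$. Put

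$$g'=\max_i\gamma_i1_{C_i(k_0^{-3})}\in\mathcal U .$$

By Lemma 5(b), $T_0^jg'\ge g$ for all $j$. By induction, $T_0^Ng'\ge u_N$. So Step 2 and (P2) give an integer $N$ and an $N$-stage Markov policy such that $\Gamma=g'(s_N)$ satisfies

$$E_s\Gamma\ge u(s)-2\delta\qquad(s\in S).\tag{11}$$

If $\Gamma=\gamma_i$, then $s_N\in C_i(k_0^{-3})$. This includes $i=0$, because $C_0(k_0^{-3})=S$.

Let $\pi$ use these $N$ stages and then start $\pi^i$, where $\Gamma=\gamma_i$. Let $F$ be the event of Lemma 6 for this continuation. Then $P_s^\pi(F)\le\delta$, and

$$E_s^\pi\liminf R_n\ge u(s)-3\delta,\qquad v_n^\pi(s)\ge u(s)-3\delta-o(1),\tag{12}$$

uniformly in $s$. Applying (9) at the starts of the blocks shows also that $u_\infty\ge\Gamma$ almost surely outside $F$.

*Step 4. Removing the memory.* We show that $\Gamma$ can be read from the current state with high probability. For $t\ge N$ let $Z_t=P_s^\pi(F\mid\mathcal F_t)$. Then

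$$u(s_t)\ge E[u_\infty\mid\mathcal F_t]\ge\Gamma-Z_t .$$

Hence $X_t=u(s_t)-\Gamma+2Z_t$, $t\ge N$, is a supermartingale with $X_t\ge|u(s_t)-\Gamma|$. By (11), $E_s^\pi X_N\le4\delta$. By the maximal inequality, the event

$$\Lambda=\{|u(s_t)-\Gamma|<\eta/2\ \text{ for all }t\ge N\}$$

has probability at least $1-8\delta/\eta=1-8\eta$.

Let $\pi^*$ agree with $\pi$ before time $N$. At a time $t\ge N$, let it use the rule of $\pi^i$ for stage $t-N$, where $\gamma_i$ is the level nearest to $u(s_t)$, the lower one in case of a tie. This is a Markov policy. The laws of $\pi$ and $\pi^*$ coincide on $\Lambda$, so passing to $\pi^*$ reduces the expectations in (12) by at most $8\eta$. With (10), we obtain

$$E_s^{\pi^*}\liminf R_n\ge V(s)-12\eta,\qquad v_n^{\pi^*}(s)\ge V(s)-13\eta$$

for all $s$ and all $n$ beyond a bound independent of $s$.

By Corollary 1, $v_n\le V+\eta$ on $S$ for large $n$. This proves the two inequalities and the uniform convergence of $v_n$. That of $w_\lambda$ follows from (1). ∎

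The next theorem is an analogue, for controlled processes, of the decomposition of a Doeblin chain into finitely many ergodic classes.

**THEOREM 3.** *Under Assumption (II), there are finitely many disjoint shift-invariant events $\Omega_1,\dots,\Omega_m$, not depending on the reward, whose union has probability 1 for every initial state and policy. For every bounded Borel reward there are numbers $g_1,\dots,g_m$ such that, under every policy,*

$$\limsup R_n\le V_\infty=g_i\quad\text{almost surely on }\Omega_i ,$$

*and*

$$V(s)=\sup_\pi\sum_{i=1}^mg_i\,P_s^\pi(\Omega_i)\qquad(s\in S).$$

PROOF. Consider the functions $V$ belonging to all Borel rewards with values in $[0,1]$. Since $L^1(\varphi)$ is separable, some sequence $V^1,V^2,\dots$ of them is dense in this family. Put $\Phi=(V^1,V^2,\dots):S\to[0,1]^{\mathbb N}$. By Lemma 1(b), $\Phi(s_t)$ converges almost surely under every policy.

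Let $z_1,\dots,z_m$ be the points with $\varphi(\Phi=z_i)\ge\varepsilon$. There are at most $\varphi(S)/\varepsilon$ of them. Every other point has a neighbourhood $O$, from a fixed countable base, with $\varphi(\Phi\in O)<\varepsilon$. By Lemma 4, the probability that $\Phi(s_t)\in O$ for all large $t$ is zero. So the events $\Omega_i=\{\Phi(s_t)\to z_i\}$ have total probability 1.

Now fix a reward. Its function $V$ is the $\varphi$-almost everywhere limit of a sequence chosen from the $V^k$. Hence it equals a constant $g_i$ almost everywhere on $\{\Phi=z_i\}$. Apply the preceding argument to the map $(\Phi,V)$, whose atoms of mass at least $\varepsilon$ are the points $(z_i,g_i)$. It gives $V_\infty=g_i$ almost surely on $\Omega_i$.

The bound on $\limsup R_n$ is Theorem 1(b) with $\Delta=0$. The last formula follows by taking suprema in $E_s^\pi\liminf R_n\le E_s^\pi V_\infty\le V(s)$. ∎

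We return to the *completely ergodic* case of [9]. Here, for each stationary $f$, the transition probabilities converge to one invariant distribution, uniformly in the state and the set. Assumption (II) then holds, and $v_n^f$ converges to a constant gain $g(f)$.

**COROLLARY 2.** *In the completely ergodic case, with arbitrary Borel $S$, $A$, $q$ and bounded Borel $r$,*

$$\sup_fg(f)=\inf_sV(s).$$

*Thus stationary policies with $g(f)\ge V-\eta$ on $S$ exist for every $\eta>0$ if and only if $V$ is constant.*

PROOF. The proof of Corollary 1 shows that $g(f)\le V$.

Conversely, by Theorem 2 there is $\lambda$ with $w_\lambda\ge\inf V-\eta$ on $S$. The bounded function $h=(1-\lambda)w_\lambda/\lambda$ satisfies $Th=h+w_\lambda$. A universally measurable map which attains $Th$ within $\eta$, used at every stage, therefore has lower limiting expected average reward at least $\inf V-2\eta$. By (P3), some stationary $f$ has the same law from one chosen state. Its gain does not depend on the state, so $g(f)\ge\inf V-2\eta$. ∎

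We close with three examples, of familiar types, which show the limits of these results.

EXAMPLE 1. Let $S=\{0,1,2,\dots\}$ and $A=\{1,2,\dots\}$. State 0 is absorbing, and a state $s\ge2$ moves to $s-1$. At state 1, action $a$ leads to 0 with probability $1/a$ and otherwise stays at 1. The reward is 1 at state 1 and 0 elsewhere.

Rapidly increasing actions show that $V(s)=1$ for $s\ge1$. A stationary $f$ has total expected reward at most $f(1)$, so (I) holds. But $v_n(n+1)=0$, so the convergence in Corollary 1 need not be uniform.

Restricted to $\{0,1\}$, the process is completely ergodic and every stationary gain is 0. So the Markov policy of Theorem 2 cannot in general be stationary.

EXAMPLE 2 (compare [11]). At an initial state, let action $k$ start its own deterministic path. The path pays 0 for $k!$ stages, then 1 for $k!$ stages, and then enters an absorbing state with reward 0. Here $V=0$, and $v_n^f\to0$ pointwise for every $f$. At the initial state, however, $\liminf v_n=0$ and $\limsup v_n=1/2$. So uniformity in the state cannot be dropped from Assumption (I).

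EXAMPLE 3 (after Blackwell [3]). Let $B\subset[0,1]^2$ be Borel with a non-Borel projection on the first coordinate. From $x\in[0,1]$, action $a\in[0,1]$ leads to an absorbing state with reward 1 if $(x,a)\in B$, and to one with reward 0 otherwise. Assumption (II) holds, and on $[0,1]$ the function $V$ is the indicator of the projection. A Borel policy has a Borel average reward, so it cannot be within $\eta<1$ of $V$ everywhere. Thus the policy of Theorem 2 cannot in general be Borel.
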